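\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bP}{\mat{P}}
\newcommand{\bF}{\mat{F}}
\newcommand{\bA}{\mat{A}}
\newcommand{\bC}{\mat{C}}
\newcommand{\bL}{\mat{L}}
\newcommand{\bR}{\mat{R}}
\newcommand{\bT}{\mat{T}}
\newcommand{\bZ}{\mat{Z}}
\newcommand{\Id}{\mat{I}}
\newcommand{\bd}{\mat{d}}
\newcommand{\bs}{\mat{s}}
\newcommand{\bu}{\mat{u}}
\newcommand{\bp}{\mat{p}}
\newcommand{\bt}{\mat{t}}
\newcommand{\bg}{\mat{g}}
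\newcommand{\bff}{\mat{f}}
\newcommand{\Xd}{\mat{X}^{\bd}}
\newcommand{\App}{\mathcal{A}_{\bd}(\bF)}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dmax}{\bar{d}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\rdeg}{\operatorname{rdeg}}
\newcommand{\cdeg}{\operatorname{cdeg}}
\newcommand{\rem}{\mathbin{\mathrm{rem}}}
\newcommand{\True}{\textsf{True}}
\newcommand{\False}{\textsf{False}}
\newenvironment{framed}
  {\par\medskip\noindent\begin{minipage}{\linewidth}\hrule\smallskip}
  {\smallskip\hrule\end{minipage}\par\medskip}

\title{Linear-Time Non-Interactive Certification\\ of Minimal Approximant Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $m\times n$ matrix of power series over a field, with its columns
truncated at orders that sum to $D$. Giorgi and Neiger showed how to certify a
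shifted minimal approximant basis $\bP$ of such a matrix without interaction.
Their Monte Carlo verifier uses $O(mD+m^{\omega-1}(m+n))$ field operations,
provided that $\bP$ has size $O(mD)$ and that the field has at least $2(D+1)$
elements. We give a non-interactive certificate whose Monte Carlo verification
costs $O(\Size(\bP)+mD)$ operations. This is linear in the size of the input,
and it holds for all dimensions, orders and shifts, over every field, with no
cryptographic assumption.

The certificate has $O(m^2+mD)$ field elements, which can be more than the $mn$
of the earlier one. If $m\in O(D)$ and the row degrees or the column degrees of
$\bP$ sum to $O(D)$, it is computed deterministically within the cost bound of
one product of $m\times m$ matrices of degree $\lceil D/m\rceil$. If moreover
the field has more than $2D$ elements, a variant with linear verification costs
the prover only $O(m^{\omega-1}D)$ operations. Over such fields we also obtain
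quasi-linear verification from $O(m^2)$ field elements, when $\bP$ is row or
column reduced and all orders are in $O(D/m)$.
\end{abstract}

\noindent\textbf{Keywords:} certification; approximant basis; polynomial
matrix; Howell form; truncated product.

\section{Introduction}\label{sec:intro}

\paragraph{Context.}
Let $\K$ be a field. We are given an \emph{order}
$\bd=(d_1,\ldots,d_n)\in\ZZ_{>0}^n$ and a matrix $\bF\in\K[X]^{m\times n}$
whose column $\bF_{*,j}$ has degree less than $d_j$. We set
\[
 D=d_1+\cdots+d_n,\qquad \dmax=\max(\bd),\qquad r=\min(m,n),\qquad
 \Xd=\operatorname{diag}(X^{d_1},\ldots,X^{d_n}).
\]
The \emph{approximants} of $\bF$ are the elements of the module
\[
 \App=\{\bp\in\K[X]^{1\times m}\mid \bp\bF=\mat{0}\bmod\Xd\},
\]
which is free of rank $m$. Its bases of minimal shifted degree
\cite{VBB92,BL94} are a basic tool for computing with polynomial matrices. They
also occur in the block Wiedemann algorithm, which integer factorization uses
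over $\mathbb{F}_2$. A long line of work \cite{BL94,GJV03,Sto06,ZL12,JNSV16}
has brought their cost down to $\tilde O(m^{\omega-1}D)$ operations for
$m\in O(D)$.

All costs count operations in $\K$. We fix $\omega\in(2,3]$ such that
$m\times m$ matrices over $\K$ can be multiplied in $O(m^\omega)$ operations.
For real $t\ge1$ we set $\M(t)=t\log_2(2t)\log_2\log_2(4t)$, so that
$m\times m$ matrices of degree at most $t$ can be multiplied in
$O(m^\omega\M(t))$ operations \cite{CK91}.

Suppose that an untrusted \emph{prover} computes a basis and attaches a
certificate to it. The \emph{verifier} needs $mD$ field elements just to store
$\bF$, and would like to check the result in time proportional to the data.
Giorgi and Neiger \cite{GN18} set this goal, and reached it for part of the
range of parameters. Their certificate is a matrix in $\K^{m\times n}$. For a
basis of size $O(mD)$ and a field with at least $2(D+1)$ elements, their
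verifier uses
\begin{equation}\label{eq:GN}
 O\bigl(mD+m^{\omega-1}(m+n)\bigr)
\end{equation}
operations \cite[Thm.~1.1]{GN18}. Over smaller fields they pass to an
extension, which multiplies the cost by a logarithmic factor. The second term
in \eqref{eq:GN} comes from ranks and determinants. It can exceed the input
size by a factor $m^{\omega-2}$: for $D\in O(m+n)$, it matches the bound for
computing the basis, up to logarithmic factors.

Two general ways of avoiding this term are known. The first is interaction.
As observed in \cite[Sec.~5]{GN18}, the protocols for ranks and determinants
in \cite{KNS11,DK14,DKLP20} lead to a linear-time verifier. Lucas, Neiger,
Pernet, Roche and Rosenkilde \cite{LNPRR21} later gave interactive protocols
with small communication for many problems on polynomial matrices, including
determinants, normal forms and kernel bases. Removing the interaction from such
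protocols by the Fiat--Shamir transformation requires cryptographic
assumptions. The second way, due to Kaltofen, Nehring and Saunders
\cite{KNS11}, is to record every matrix product made by a fast algorithm. The
verifier replays the algorithm and checks these products by Freivalds' test
\cite{Fre79}. This needs no interaction, but the transcript and the replay
inherit the logarithmic factors of the recursion and of polynomial arithmetic,
so one can only expect a quasi-linear bound. For rank profiles of constant
matrices, such factors were removed in \cite{DKLP20}.

We give a non-interactive certificate with a linear-time verifier for all
parameters and all fields. To our knowledge, none was known before.

\paragraph{Degrees and sizes.}
We use the notation of \cite{GN18}. The sum of the entries of a tuple is
denoted by $|\cdot|$, and $\rem$ denotes the remainder. For
$\bP=[p_{ij}]\in\K[X]^{m\times m}$, the tuples $\rdeg(\bP)$ and $\cdeg(\bP)$
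list the degrees of the rows and of the columns, and
\[
 \Size(\bP)=m^2+\sum_{i,j}\max(0,\deg p_{ij}).
\]
Let $\bs\in\ZZ^m$ be a \emph{shift}, and suppose that $\bP$ has no zero row.
The $\bs$-degree of row $i$ is $\sigma_i=\max_j(\deg p_{ij}+s_j)$. The
\emph{$\bs$-leading matrix} $\bL\in\K^{m\times m}$ has the coefficient of
$X^{\sigma_i-s_j}$ in $p_{ij}$ as its entry $(i,j)$. We set
\[
 \delta=\sigma_1+\cdots+\sigma_m-|\bs|.
\]
Then $\det(\bP)$ has degree at most $\delta$, and its coefficient of degree
$\delta$ is $\det(\bL)$. The matrix $\bP$ is \emph{$\bs$-reduced} if $\bL$ is
invertible, and an \emph{$\bs$-minimal basis} is a basis which is
$\bs$-reduced. We say \emph{row reduced} when $\bs=\mat{0}$, and \emph{column
reduced} when the transpose is row reduced. A basis in $\bs$-Popov form is
column reduced, whatever the shift.

Our bounds for the prover use the same assumption as \cite[Thm.~1.2]{GN18}:
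\begin{equation}\tag{H}\label{eq:H}
 m\in O(D),\quad\text{and}\quad |\rdeg(\bP)|\in O(D)\ \text{ or }\
 |\cdeg(\bP)|\in O(D).
\end{equation}
It implies $\Size(\bP)\in O(mD)$. Its degree condition holds for all row
reduced or column reduced bases of $\App$.

\paragraph{Problem and contribution.}
We study the following problem, in which the format of the certificate is part
of the solution.

\begin{framed}
\begin{problem}[Certification of a minimal approximant basis]\label{pb}\leavevmode

\emph{Input:} $\bd$ and $\bF$ as above, $\bs\in\ZZ^m$,
$\bP\in\K[X]^{m\times m}$, and a certificate.

\emph{Completeness:} if $\bP$ is an $\bs$-minimal basis of $\App$, there is a
certificate on which the verifier always returns \True.

\emph{Soundness:} otherwise, for every certificate, the verifier returns
\True{} with probability less than $1/2$.
\end{problem}
\end{framed}

The certificate is fixed before the verifier makes its random choices, and the
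prover may have unlimited power. Besides field elements, our certificates
contain $O(m+n)$ indices and degrees, which we do not count. Our main result
removes from \cite[Thm.~1.1]{GN18} both the term $m^{\omega-1}(m+n)$ and the
condition on the field.

\begin{theorem}\label{thm:main}
Over every field $\K$, Problem~\ref{pb} can be solved with a certificate of
$O(m^2+mD)$ field elements and a verifier that uses
\[
 O(\Size(\bP)+mD)
\]
operations in $\K$. If $\K$ has a finite subset $S$ with $\#S>2\dmax$, then
$m^2+rD$ field elements suffice. In this case the verifier draws $m+1$ elements
from $S$, uses at most $6\Size(\bP)+11mD$ operations, and errs with probability
at most $\dmax/\#S$.
\end{theorem}

For $\Size(\bP)\in O(m^2+mD)$, this cost is optimal up to a constant factor for
all $m$ and $\bd$ (Remark~\ref{rmk:lower}). Once the degrees in $\bP$, the
integers in the certificate and the random choices are fixed, the verifier is
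a straight-line program followed by equality tests. The bound is therefore
meaningful over $\mathbb{F}_2$ as well.

The obstacle in \cite{GN18} is the test that $\det(\bP)$ is a monomial. It
computes $\det(\bP(\alpha))$ at a random point $\alpha$, and a prover who does
not know $\alpha$ cannot supply a factorization of $\bP(\alpha)$. We avoid this
test. The prover shows instead that the constraints $\bp\bF=\mat{0}\bmod\Xd$
contain at least $\delta$ independent linear conditions, by giving a triangular
system of congruences. With the columns sorted by increasing order, this system
is no larger than $\bF$, and prefix sums let us test it in linear time.

Our second result bounds the work of the prover.

\begin{theorem}\label{thm:prover}
Let $\bP$ be an $\bs$-minimal basis of $\App$, and assume \eqref{eq:H}.
\begin{enumerate}[(a)]
\item The certificates of Theorem~\ref{thm:main} can be computed
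deterministically in $O(m^\omega\M(\lceil D/m\rceil))$ operations.
\item If $\#\K>2D$, then Problem~\ref{pb} can be solved with a certificate of
at most $m^2+rD$ field elements, computed deterministically in
$O(m^{\omega-1}D)$ operations and verified in $O(mD)$ operations.
\end{enumerate}
\end{theorem}

The prover's bound in \cite[Thm.~1.2]{GN18} is $O(m^{\omega-1}D)$ for $n\le m$,
with an extra factor $\log(n/m)$ for $n>m$. Thus in (b) the faster verification
comes at no asymptotic cost in time for the prover. It may cost space, since
$m^2+rD$ can exceed $mn$. Our last result shows what we can do with a short
certificate.

\begin{theorem}\label{thm:short}
Assume $\#\K>2D$.
\begin{enumerate}[(a)]
\item Problem~\ref{pb} can be solved with a certificate of at most $mr$ field
elements and a verifier that uses $O(\Size(\bP)+mD+m^\omega)$ operations.
\item For $\bP$ row reduced or column reduced, it can be solved with a
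certificate of at most $4m^2$ field elements and a verifier that uses
$O(\Size(\bP)+mD+m^2\M(\dmax)\log(2\dmax))$ operations.
\end{enumerate}
Under \eqref{eq:H}, both certificates can be computed deterministically in
$O(m^{\omega-1}D)$ operations.
\end{theorem}

Part (a) is a small modification of the protocol of \cite{GN18}. It has linear
cost whenever \eqref{eq:GN} is in $O(mD)$, with a certificate that is never
larger. The cost in (b) is quasi-linear when $\dmax\in O(D/m)$, which includes
the standard case of a uniform order with $n\in\Omega(m)$.

\section{Certifying approximant bases}\label{sec:certify}

This section describes the certificate and the verifier over a large enough
field. Testing the congruences is left to Section~\ref{sec:verify}, and
constructing the certificate to Section~\ref{sec:compute}.

\begin{definition}\label{def:witness}
A \emph{triangular witness} for $(\bd,\bF)$ consists of:
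\begin{itemize}
\item distinct column indices $c_1,\ldots,c_\rho$, with $0\le\rho\le r$, whose
orders $e_j=d_{c_j}$ satisfy $e_1\le\cdots\le e_\rho$;
\item integers $v_1,\ldots,v_\rho$ with $0\le v_j\le e_j$;
\item a set $\cI\subseteq\{1,\ldots,m\}$ with $\#\cI\le\rho$, and vectors
$\bt_1,\ldots,\bt_\rho\in\K[X]^{1\times m}$ which vanish outside the positions
in $\cI$, with $\deg(\bt_j)<e_j$.
\end{itemize}
Its \emph{weight} is $\sum_j(e_j-v_j)$. Writing $\bff_j=\bF_{*,c_j}$, we call
the witness \emph{valid} if, for $1\le j\le\rho$,
\begin{equation}\label{eq:tri}
 \bt_j\bff_k=0\bmod X^{e_k}\quad(1\le k<j),\qquad
 \bt_j\bff_j=X^{v_j}\bmod X^{e_j}.
\end{equation}
\end{definition}

A witness is stored using at most $\rho\sum_je_j\le rD$ field elements. The
verifier relies on the following characterization.

\begin{theorem}\label{thm:char}
A matrix $\bP\in\K[X]^{m\times m}$ is an $\bs$-minimal basis of $\App$ if and
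only if the following three conditions hold:
\begin{enumerate}[(i)]
\item $\bP$ is $\bs$-reduced;
\item $\bP\bF=\mat{0}\bmod\Xd$;
\item $(\bd,\bF)$ has a valid triangular witness of weight $\delta$.
\end{enumerate}
\end{theorem}

The proof is a dimension count. Define
\[
 \Delta=\dim_\K\bigl(\K[X]^{1\times m}/\App\bigr).
\]
This is the rank of the $\K$-linear map $\bp\mapsto\bp\bF\rem\Xd$, so
$\Delta\le D$. The row module of a nonsingular matrix $\bP$ has codimension
$\deg\det(\bP)$ in $\K[X]^{1\times m}$, as one sees on its Hermite form. Hence,
if $\bP$ is nonsingular and satisfies (ii), then
\begin{equation}\label{eq:count}
 \deg\det(\bP)\ge\Delta,\quad\text{with equality if and only if $\bP$ is a
 basis of $\App$.}
\end{equation}
Witnesses give lower bounds on $\Delta$.

\begin{lemma}\label{lem:weight}
A valid triangular witness has weight at most $\Delta$.
\end{lemma}
\begin{proof}
For $0\le j\le\rho$, let $\mathcal{M}_j$ be the module of all
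$\bp\in\K[X]^{1\times m}$ such that $\bp\bff_k=0\bmod X^{e_k}$ for
$1\le k\le j$. Then
$\K[X]^{1\times m}=\mathcal{M}_0\supseteq\cdots\supseteq\mathcal{M}_\rho
\supseteq\App$. The map $\bp\mapsto\bp\bff_j$ identifies
$\mathcal{M}_{j-1}/\mathcal{M}_j$ with an ideal of $\K[X]/(X^{e_j})$. By
\eqref{eq:tri}, $\bt_j$ lies in $\mathcal{M}_{j-1}$ and is sent to $X^{v_j}$.
So this ideal has dimension at least $e_j-v_j$, and we conclude by summing
over $j$.
\end{proof}

To see that $m$ columns are enough, we use the criterion of Giorgi and Neiger.

\begin{lemma}[{\cite[Thm.~2.1 and Lem.~2.4]{GN18}}]\label{lem:GN}
Let $\bP\in\K[X]^{m\times m}$ satisfy $\bP\bF=\mat{0}\bmod\Xd$, and let
$\bC\in\K^{m\times n}$ be the constant term of $\bP\bF\mat{X}^{-\bd}$. Then
$\bP$ is a basis of $\App$ if and only if $\det(\bP)$ is a nonzero monomial
and $[\bP(0)\;\;\bC]$ has rank $m$.
\end{lemma}

\begin{lemma}\label{lem:select}
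Let $\bP$ be a basis of $\App$. There is a set $J$ of at most $r$ column
indices such that $[\bP(0)\;\;\bC_{*,J}]$ has rank $m$. For any such set, the
instance $(\bd_J,\bF_{*,J})$ has the same approximants as $(\bd,\bF)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:GN}, $[\bP(0)\;\;\bC]$ has $m$ independent columns, and we
let $J$ index those which come from $\bC$. If $J$ is nonempty, the same lemma
applied to $(\bd_J,\bF_{*,J})$ shows that $\bP$ is a basis for this instance
too. If $J$ is empty, then $\bP(0)$ is invertible and the monomial $\det(\bP)$
is constant, so that all vectors are approximants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that (i), (ii) and (iii) hold. Then
$\deg\det(\bP)=\delta\le\Delta$ by Lemma~\ref{lem:weight}, and $\bP$ is a basis
by \eqref{eq:count}.

Conversely, let $\bP$ be an $\bs$-minimal basis. Then (i) and (ii) hold, and
$\delta=\Delta$. By Lemma~\ref{lem:select} we may keep at most $r$ columns of
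$\bF$ without changing $\Delta$. If none remains, the empty witness has weight
$\Delta=0$. Otherwise, Proposition~\ref{prop:elim} below gives a valid witness
of weight $\Delta$ on these columns.
\end{proof}

The certificate is a valid witness of weight $\Delta$, together with the matrix
$\bZ=\bL^{-1}$.

\begin{framed}
\begin{algorithm}[\textsc{CheckBasis}]\label{alg:check}\leavevmode

\emph{Input:} $\bd,\bF,\bs,\bP$, a triangular witness, and
$\bZ\in\K^{m\times m}$.
\begin{enumerate}
\item Return \False{} if $\bP$ has a zero row, if the witness does not have the
format of Definition~\ref{def:witness}, or if its weight is not $\delta$.
\item Draw $\alpha$ and the entries of $\bu\in\K^{1\times m}$ uniformly and
independently from $S$.
\item Return \False{} if $(\bu\bL)\bZ\ne\bu$.
\item Return the result of \textsc{CheckCongruences} (Algorithm~\ref{alg:cong})
with these $\bu$ and $\alpha$.
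\end{enumerate}
\end{algorithm}
\end{framed}

\begin{proposition}\label{prop:check}
Algorithm~\ref{alg:check} uses at most $6\Size(\bP)+11mD$ operations. If $\bP$
is an $\bs$-minimal basis of $\App$, it always accepts the certificate above.
Otherwise, it accepts any given certificate with probability at most
$\dmax/\#S$.
\end{proposition}
\begin{proof}
Step~1 only handles integers. Step~3 costs at most $4m^2\le4\Size(\bP)$, and
Step~4 at most $2\Size(\bP)+4mD+7rD$ by Proposition~\ref{prop:cong}.
Completeness follows from Theorem~\ref{thm:char} and
Proposition~\ref{prop:cong}.

Suppose that $\bP$ is not an $\bs$-minimal basis and that Step~1 is passed. By
Theorem~\ref{thm:char}, either $\bL\bZ\ne\Id$, or one of the congruences in (ii)
and \eqref{eq:tri} is false. In the first case Step~3 is passed with probability
at most $1/\#S$. In the second case the test in Step~4 is passed with
probability at most $\dmax/\#S$, again by Proposition~\ref{prop:cong}.
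\end{proof}

This proves the part of Theorem~\ref{thm:main} about fields with more than
$2\dmax$ elements. A witness involves neither $\bP$ nor $\bs$, so the same one
serves for all bases and all shifts. When $\bP$ is in $\bs$-weak Popov form,
$\bL$ is triangular up to a row permutation, and $\bZ$ can be omitted.

\begin{remark}[Optimality]\label{rmk:lower}
With the input given as dense arrays, any solution to Problem~\ref{pb} reads
$\Omega(m^2+mD)$ coefficients in the worst case. Indeed, take $\bF=\mat{0}$,
$\bs=\mat{0}$, and let $\bP$ be the inverse of the upper triangular matrix
whose entries on and above the diagonal are $1$. Fix a certificate which is
always accepted. Setting any one of the $mD$ coefficients of $\bF$ to $1$
breaks condition (ii). Subtracting $1$ from any one entry $(j,i)$ of $\bP$ with
$i\le j$ makes $\bP$ singular, since $(\bP^{-1})_{ij}=1$. A run which does not
read the modified coefficient still accepts. Hence each of these
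$mD+m(m+1)/2$ coefficients is read with probability more than $1/2$.
\end{remark}

\section{Verifying the congruences}\label{sec:verify}

We have to test $\bP\bF=\mat{0}\bmod\Xd$ and the system \eqref{eq:tri}. The
first test is that of \cite[Sec.~3]{GN18}, which combines Freivalds' projection
with Giorgi's evaluation of truncated products \cite{Gio18}. We restate it in a
division-free form that suits both tests.

The system \eqref{eq:tri} constrains only a triangular part of a matrix
product, so each $\bt_j$ has to be paired with its own combination of columns.
For $\bu=(u_1,\ldots,u_m)\in\K^{1\times m}$ and $1\le j\le\rho$, set
\begin{equation}\label{eq:g}
 \bg_j=\sum_{k\le j}u_kX^{e_j-e_k}\bff_k
      =X^{e_j-e_{j-1}}\bg_{j-1}+u_j\bff_j,
\end{equation}
with $\bg_0=\mat{0}$ and $e_0=0$. Since the orders are nondecreasing, $\bg_j$
is a polynomial vector of degree less than $e_j$. We only need its entries in
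$\cI$, and the recurrence gives them in at most $2re_j$ operations.

\subsection{Large fields}

For $\alpha\in\K$, $k\ge1$ and $g=\sum_ig_iX^i$, let
\[
 \varphi_k(g)=\sum_{i<k}g_i\alpha^{k-1-i}.
\]
This is the coefficient of $X^{k-1}$ in the series $g/(1-\alpha X)$. We use
three immediate properties.
\begin{enumerate}[(P1)]
\item As a polynomial in $\alpha$, $\varphi_k(g)$ has degree less than $k$, and
it is zero if and only if $g=0\bmod X^k$.
\item For $\ell\ge0$, we have $\varphi_{k+\ell}(X^\ell g)=\varphi_k(g)$.
\item Let $\mat{a}$ be a row vector and $\bff$ a column vector of $\ell$
polynomials. The first $k$ coefficients of $\mat{h}=\mat{a}/(1-\alpha X)$ are
obtained in at most $2\ell k$ operations from
$\mat{h}_i=\mat{a}_i+\alpha\mat{h}_{i-1}$. Then
$\varphi_k(\mat{a}\bff)$, which is the coefficient of $X^{k-1}$ in
$\mat{h}\bff$, is a scalar product of length $\ell k$.
\end{enumerate}

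\begin{framed}
\begin{algorithm}[\textsc{CheckCongruences}]\label{alg:cong}\leavevmode

\emph{Input:} $\bd,\bF,\bP$, a triangular witness, $\bu\in\K^{1\times m}$, and
$\alpha\in\K$.
\begin{enumerate}
\item Compute $\bp=\bu\bP$, and expand $\bp/(1-\alpha X)$ modulo $X^{\dmax}$.
\item For $j=1,\ldots,n$: return \False{} if $\varphi_{d_j}(\bp\bF_{*,j})\ne0$.
\item For $j=1,\ldots,\rho$: compute the entries in $\cI$ of $\bg_j$ by
\eqref{eq:g}, and return \False{} if
$\varphi_{e_j}(\bt_j\bg_j)\ne u_j\varphi_{e_j}(X^{v_j})$.
\item Return \True.
\end{enumerate}
\end{algorithm}
\end{framed}

\begin{proposition}\label{prop:cong}
Algorithm~\ref{alg:cong} uses at most $2\Size(\bP)+4mD+7rD$ operations. It
returns \True{} if $\bP\bF=\mat{0}\bmod\Xd$ and the witness is valid.
Otherwise, for $\alpha,u_1,\ldots,u_m$ uniform and independent in $S$, it
returns \True{} with probability at most $\dmax/\#S$.
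\end{proposition}
\begin{proof}
The quantity tested at iteration $j$ of Step~2 is
$\sum_iu_i\varphi_{d_j}(\bP_{i,*}\bF_{*,j})$. By (P2), the difference of the two
sides at iteration $j$ of Step~3 is
\[
 \sum_{k<j}u_k\varphi_{e_k}(\bt_j\bff_k)
 +u_j\varphi_{e_j}(\bt_j\bff_j-X^{v_j}).
\]
These are polynomials in $(\bu,\alpha)$ of total degree at most $\dmax$. By
(P1), they are all zero if and only if all the congruences hold. If one of them
is nonzero, it vanishes at the chosen point with probability at most
$\dmax/\#S$, by the Schwartz--Zippel lemma \cite{Sch80}.

Step~1 costs at most $2\Size(\bP)+2m\dmax$, and Step~2 at most $2mD$ by (P3).
Iteration $j$ of Step~3 costs at most $2re_j$ for $\bg_j$, at most $4re_j$ for
the left-hand side and the comparison, and at most $e_j$ for the right-hand
side. It remains to use $\dmax\le D$ and $\sum_je_j\le D$.
\end{proof}

\subsection{Arbitrary fields}\label{sec:small}

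Over a small field there are too few points $\alpha$. We let the prover supply
quotients, which turn the congruences into exact identities. These can be
tested by Kaminski's method of reducing modulo $X^\pi-1$ \cite{Kam89} (see also
\cite{GGP21}). We prove the version that we need.

\begin{lemma}\label{lem:kam}
Over any field, given polynomials $a_1,b_1,\ldots,a_\ell,b_\ell,c$ of degree
less than $N$, one can test the identity $\sum_ia_ib_i=c$ in $O((\ell+1)N)$
operations. A true identity is always accepted, and a false one with
probability at most $1/4$.
\end{lemma}
\begin{proof}
Let $B=\lceil N^{3/5}\rceil$, choose a prime $\pi\in(B,2B]$ uniformly, and test
the identity modulo $X^\pi-1$. Reducing one polynomial takes at most $N$
additions. Each product then costs $O(\pi^{\log_23})\subseteq O(N)$ by
Karatsuba's method.

For distinct primes $\pi,\pi'$ we have $\gcd(X^\pi-1,X^{\pi'}-1)=X-1$ over any
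field. So the polynomials $(X^\pi-1)/(X-1)$ are pairwise coprime, and each has
degree at least $B$. A nonzero polynomial of degree less than $2N$ is thus
divisible by at most $2N/B\le2N^{2/5}$ of them. By Chebyshev's estimates, the
interval contains $\Omega(N^{3/5}/\log N)$ primes. This is at least $8N^{2/5}$
once $N$ exceeds an absolute constant. Below that constant, we compute the
products directly.
\end{proof}

The \emph{extended certificate} consists of the witness, the matrix $\bZ$, and
the following data.
\begin{itemize}
\item For $1\le j\le n$, an integer $N_j\in[d_j,2d_j]$ and a vector
$\mat{q}_j\in\K[X]^{m\times1}$ of degree less than $N_j$ such that
\begin{equation}\label{eq:q}
 (\bP\rem X^{N_j})\,\bF_{*,j}=X^{d_j}\mat{q}_j.
\end{equation}
\item For $1\le k\le j\le\rho$, a polynomial $w_{jk}$ of degree less than $e_j$
such that
\begin{equation}\label{eq:w}
 \bt_j\bff_k=X^{e_k}w_{jk}\quad(k<j),\qquad
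 \bt_j\bff_j=X^{v_j}+X^{e_j}w_{jj}.
\end{equation}
\end{itemize}
These identities imply $\bP\bF=\mat{0}\bmod\Xd$ and \eqref{eq:tri}. Conversely,
if the congruences hold, then such data exist for any choice of the $N_j$; the
degree bounds follow from $\deg(\bF_{*,j})<d_j$ and $\deg(\bt_j)<e_j$. They add
at most $2mD+rD$ field elements to the certificate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to treat an arbitrary field. The verifier performs Step~1 of
Algorithm~\ref{alg:check} and checks the format of the additional data. It
draws $\bu$ uniformly from $\{0,1\}^{1\times m}$, checks $(\bu\bL)\bZ=\bu$, and
computes $\bp=\bu\bP$. Using Lemma~\ref{lem:kam}, it then tests the identities
\begin{align*}
 (\bp\rem X^{N_j})\,\bF_{*,j}&=X^{d_j}\bu\mat{q}_j &&(1\le j\le n),\\
 \bt_j\bg_j&=u_jX^{v_j}+X^{e_j}\sum_{k\le j}u_kw_{jk} &&(1\le j\le\rho).
\end{align*}
Forming and testing one of them costs $O(md_j)$ in the first line and $O(re_j)$
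in the second. The total is $O(\Size(\bP)+mD)$.

The first line is \eqref{eq:q} multiplied on the left by $\bu$. The second line
is the sum over $k$ of the identities \eqref{eq:w} multiplied by
$u_kX^{e_j-e_k}$. So a correct extended certificate is always accepted.

Suppose that $\bP$ is not an $\bs$-minimal basis and that the initial checks
are passed. By Theorem~\ref{thm:char}, one of $\bL\bZ=\Id$, \eqref{eq:q} and
\eqref{eq:w} is false. The difference of the two sides in the corresponding
projected identity is then a nonzero linear function of $\bu$. It is nonzero
for at least half of the vectors $\bu$, and in that case the verifier rejects
with probability at least $3/4$. So it accepts with probability at most $5/8$.
Two independent runs bring this down to $25/64<1/2$.
\end{proof}

\section{Computing the certificate}\label{sec:compute}

\subsection{Context}

A witness describes an echelon form of $\bF$ modulo $\Xd$, of the kind
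introduced by Howell \cite{How86}. Storjohann and Mulders \cite{SM98} compute
such forms modulo an integer in matrix multiplication time. Our algorithm is a
block elimination in the same spirit, with residuals updated as in \cite{BL94}.
Two features make it cheap. It does not minimize degrees, so it need not split
the orders and can recurse on the columns alone. It also treats the columns by
increasing order, so the transformation coming from some columns never has
larger degree than the orders of the later ones.

Unbalanced degrees are handled by partial linearization, as in
\cite{Sto06,ZL12}. To \emph{cut} a vector into \emph{chunks of length $a$} is
to write it as $\sum_iX^{ia}\mat{x}_i$ with $\deg(\mat{x}_i)<a$. We will use
that $\M(t)/t$ is nondecreasing and that
\begin{equation}\label{eq:M}
 \M(\lambda t)\le\lambda\log_2^2(2\lambda)\,\M(t)\qquad(\lambda,t\ge1).
\end{equation}

\subsection{Elimination by increasing order}

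Algorithm~\ref{alg:elim} works with the module
$\Lambda=\{\bp\in\K[[X]]^{1\times m}\mid\bp\bF=\mat{0}\bmod\Xd\}$ over the ring
of power series. Its codimension is the rank of $\bp\mapsto\bp\bF\rem\Xd$, which
is $\Delta$. Along with a witness, the algorithm returns a basis $\bA$ of
$\Lambda$ which differs from the identity in few columns. Only these columns
are stored.

\begin{framed}
\begin{algorithm}[\textsc{Eliminate}]\label{alg:elim}\leavevmode

\emph{Input:} $d_1\le\cdots\le d_k$ with $k$ a power of $2$, and
$\bF\in\K[X]^{m\times k}$ with $\deg(\bF_{*,j})<d_j$.

\emph{Output:} a matrix $\bT$ with rows $\bt_1,\ldots,\bt_k$, a tuple
$\mat{v}$, a set $\cI$, and a matrix $\bA$.
\begin{enumerate}
\item If $k=1$ and $\bF=\mat{0}$, return $(\mat{0},d_1,\emptyset,\Id)$.
\item If $k=1$ and $\bF=(f_1,\ldots,f_m)^{\mathsf T}\ne\mat{0}$:
 \begin{itemize}
 \item choose $i$ such that the valuation $v$ of $f_i$ is minimal, and set
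 $h=(f_i/X^v)^{-1}\rem X^{d_1}$;
 \item let $\bt_1$ have $h$ at position $i$ and zeros elsewhere;
 \item let $\bA$ be the identity, except that $\bA_{ii}=X^{d_1-v}$ and
 $\bA_{\ell i}=-(hf_\ell/X^v)\rem X^{d_1}$ for $\ell\ne i$;
 \item return $(\bt_1,v,\{i\},\bA)$.
 \end{itemize}
\item Split $\bd=(\bd',\bd'')$ and $\bF=[\bF'\;\;\bF'']$ into halves, and set
$(\bT',\mat{v}',\cI',\bA')=\textsc{Eliminate}(\bd',\bF')$.
\item Set $\mat{G}=\bA'\bF''\rem\mat{X}^{\bd''}$ and
$(\bT'',\mat{v}'',\cI'',\bA'')=\textsc{Eliminate}(\bd'',\mat{G})$.
\item Form $\bT$ by stacking $\bT'$ above $\bT''\bA'$, and reduce its row $j$
modulo $X^{d_j}$ for each $j$.
\item Set $\bA=\bA''\bA'\rem X^{d_k+1}$ and return
$(\bT,(\mat{v}',\mat{v}''),\cI'\cup\cI'',\bA)$.
\end{enumerate}
\end{algorithm}
\end{framed}

\begin{lemma}\label{lem:elim}
The output of Algorithm~\ref{alg:elim} has the following properties.
\begin{enumerate}[(1)]
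\item We have $\#\cI\le k$, and both $\bT$ and $\bA-\Id$ vanish outside the
columns in $\cI$.
\item We have $\deg(\bt_j)<d_j$, and \eqref{eq:tri} holds with $c_j=j$.
\item The matrix $\bA$ has degree at most $d_k$, its rows form a basis of
$\Lambda$ over $\K[[X]]$, and $\det(\bA)$ has valuation $\sum_j(d_j-v_j)$.
\end{enumerate}
In particular, $\sum_j(d_j-v_j)=\Delta$.
\end{lemma}
\begin{proof}
The case of Step~1 is clear. In Step~2 we have $hf_i=X^v\bmod X^{d_1}$, which
gives (2). It also gives $f_\ell+\bA_{\ell i}f_i=0\bmod X^{d_1}$ for
$\ell\ne i$, so the rows of $\bA$ lie in $\Lambda$. The entries of $\bF$
generate the ideal $(X^v)$ of $\K[[X]]$, so $\Lambda$ has codimension $d_1-v$.
Since $\det(\bA)=X^{d_1-v}$, we obtain (3).

For $k>1$ we use induction. Property (1) follows from the identities
\begin{equation}\label{eq:sparse}
 \bT''\bA'=\bT''+\bT''(\bA'-\Id),\qquad
 \bA''\bA'=\bA''+(\bA'-\Id)+(\bA''-\Id)(\bA'-\Id).
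\end{equation}
The rows of $\bT''\bA'$ are approximants for $(\bd',\bF')$, and
$\bT''\bA'\bF''=\bT''\mat{G}\bmod\mat{X}^{\bd''}$. Hence they satisfy the
required congruences. Those for row $j$ have moduli dividing $X^{d_j}$, because
the orders are nondecreasing, so they survive the reduction in Step~5. This
proves (2).

The elements of $\Lambda$ are the vectors $\mat{q}\bA'$ with
$\mat{q}\in\K[[X]]^{1\times m}$ and
$\mat{q}\mat{G}=\mat{0}\bmod\mat{X}^{\bd''}$. So $\bA''\bA'$ is a basis of
$\Lambda$, and its determinant has the stated valuation. The rows of
$X^{d_k}\Id$ belong to $\Lambda$, hence $X^{d_k}\Id=\mat{B}\bA''\bA'$ for some
matrix $\mat{B}$ over $\K[[X]]$. For some polynomial matrix $\mat{E}$ we thus
have
\[
 \bA=\bA''\bA'+X^{d_k+1}\mat{E}=(\Id+X\mat{E}\mat{B})\,\bA''\bA'.
\]
The first factor is invertible over $\K[[X]]$, which proves (3). Finally, the
valuation of $\det(\bA)$ is the codimension of $\Lambda$.
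\end{proof}

\begin{proposition}\label{prop:elim}
If $n\le m$, a valid triangular witness of weight $\Delta$ can be computed
deterministically from $(\bd,\bF)$ in $O(mn^{\omega-1}\M(D/n))$ operations. If
moreover $\#\K>2\dmax$, it can also be computed in
$O(mn^{\omega-2}D+m\M(D)\log^2(2D))$ operations.
\end{proposition}
\begin{proof}
Sort the columns by order, and prepend zero columns of order $1$ until $n$ is a
power of $2$. This at most doubles $n$ and $D$. The added columns contribute
nothing to $\cI$ or to the weight, and we discard them at the end. Now run
Algorithm~\ref{alg:elim}, but do not form $\bA$ in the calls that contain the
last column, since these matrices are not needed for $\bT$. By
Lemma~\ref{lem:elim}, we obtain the required witness.

The calls with $k=1$ cost $O(m\sum_j\M(d_j))\subseteq O(m\M(D))$ in total, using
Newton iteration for $h$. Fix $k\ge2$, and note that $k\le2m$. We call
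\emph{block product of degree $N$} the product of an $m\times k$ matrix by a
$k\times k$ matrix, both of degree at most $N$. It costs
$O(mk^{\omega-1}\M(N))$. If $\#\K>2N$, it can also be done in
$O(mk^{\omega-1}N+mk\M(N)\log(2N))$ operations by fast evaluation and
interpolation \cite[Ch.~10]{GG13}.

The calls with $k$ columns divide the columns into consecutive blocks. Let
$D_\beta$ be the sum of the orders in block $\beta$, and let $a$ be the largest
order in its first half. Then $\deg(\bA')\le a$. All orders in the second half
are at least $a$, so $ka\le2D_\beta$. Cutting the columns of $\bF''$, or the
rows of $\bT''$, into chunks of length $a$ therefore gives at most $2D_\beta/a$
vectors. The matrices $\bA'-\Id$ and $\bT''$ have at most $k$ nonzero columns.
Using $\bA'\bF''=\bF''+(\bA'-\Id)\bF''$ and \eqref{eq:sparse}, Steps~4 and~5
thus take $O(D_\beta/(ka))$ block products of degree $a$, and $O(mD_\beta)$
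additions.

By \eqref{eq:sparse}, Step~6 takes one block product of degree $N$ and $O(mkN)$
additions, where $N$ is the largest order in the block. This product is
performed only if $\beta$ is not the last block, and then $kN\le D_{\beta+1}$.

In total, the calls with $k$ columns perform $O(mD)$ additions and a list of
block products. The degrees of these products are each at most
$\min(\dmax,2D/k)$, and their sum is in $O(D/k)$. So these calls cost
$O(mk^{\omega-1}\M(D/k))$. For $k=n/2^\ell$, inequality \eqref{eq:M} bounds this
by
\[
 O\bigl((\ell+1)^2\,2^{-\ell(\omega-2)}\,mn^{\omega-1}\M(D/n)\bigr),
\]
and the sum over $\ell$ converges since $\omega>2$. If $\#\K>2\dmax$, the same
calls cost $O(mk^{\omega-2}D+m\M(D)\log(2D))$. Summing over the
$O(\log(2D))$ values of $k$ gives the second bound.
\end{proof}

\subsection{Selecting the columns and computing the quotients}

From now on, $b=\lceil D/m\rceil$. Under \eqref{eq:H} we have $mb\in O(D)$. We
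call a column $j$ \emph{long} if $d_j>b$, and \emph{short} otherwise. There are
fewer than $m$ long columns.

\begin{lemma}\label{lem:C}
Let $\bP$ be a basis of $\App$. Under \eqref{eq:H}, the matrix $\bC$ and a set
$J$ as in Lemma~\ref{lem:select} can be computed in $O(m^{\omega-1}D)$
operations.
\end{lemma}
\begin{proof}
For instances with at most $m$ columns, \cite[Thm.~1.2]{GN18} computes $\bC$ in
$O(m^{\omega-1}D)$ operations under \eqref{eq:H}. We apply it to the long
columns together with one zero column of order $D$, so that the sum of the
orders lies between $D$ and $2D$.

The short columns of $\bC$ are given by $\sum_{k=1}^b\bP_k\mat{H}_k$. Here
$\bP_k$ is the coefficient of $X^k$ in $\bP$, and column $j$ of $\mat{H}_k$ is
the coefficient of $X^{d_j-k}$ in $\bF_{*,j}$. The matrix $\mat{H}_k$ has at
most $n_k=\#\{j\mid d_j\ge k\}$ nonzero columns, and $\sum_{k\ge1}n_k=D$. So the
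cost is $O(\sum_{k\le b}m^{\omega-1}(m+n_k))\subseteq O(m^{\omega-1}D)$.

Finally, $m$ independent columns of $[\bP(0)\;\;\bC]$ are found in
$O(m^{\omega-1}(m+n))$ operations \cite{IMH82}, and $n\le D$.
\end{proof}

\begin{lemma}\label{lem:quo}
Given a basis $\bP$ satisfying \eqref{eq:H} and a valid witness, the data in
\eqref{eq:q} and \eqref{eq:w} can be computed in $O(m^\omega\M(b))$ operations.
\end{lemma}
\begin{proof}
Cut the $\bt_j$ and the $\bff_k$ into chunks of length $b$. This gives at most
$\rho+D/b\le2m$ rows and at most $2m$ columns. One matrix product in degree less
than $b$, followed by $O(m^2b)$ additions, yields all the $\bt_j\bff_k$ and
hence the $w_{jk}$.

For a short column, let $N_j$ be the least power of $2$ with $N_j\ge d_j$. If
$\nu_N$ short columns have $N_j=N$, we multiply them together by $\bP\rem X^N$
in $O((m+\nu_N)m^{\omega-1}\M(N))$ operations. Since $N<2b$ and
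$\sum_N\nu_NN\le2D$, the sum of these costs is in $O(m^\omega\M(b))$.

For a long column, let $N_j=b\lceil d_j/b\rceil\le2d_j$. The sum of $N_j/b$ over
the long columns is at most $2m$. Suppose first that $|\rdeg(\bP)|\in O(D)$.
Cutting the rows of $\bP$ and the long columns of $\bF$ into chunks of length
$b$ gives $O(m)$ rows and $O(m)$ columns, which we multiply. As $b$ divides
$N_j$, the left-hand side of \eqref{eq:q} is assembled by shifting and adding
entries of this product. Each entry is used at most once.

Suppose now that $|\cdeg(\bP)|\in O(D)$. Cut the columns of $\bP$ into chunks of
length $b$. This gives a matrix $\bar\bP$ with $O(m)$ columns, where column
$(i,\ell)$ is chunk $\ell$ of $\bP_{*,i}$. Let $\bar\bff_j$ be the vector whose
entry $(i,\ell)$ is $X^{\ell b}\bF_{ij}$ if $\ell<N_j/b$, and $0$ otherwise.
Then $(\bP\rem X^{N_j})\bF_{*,j}=\bar\bP\bar\bff_j$ and
$\deg(\bar\bff_j)<2N_j$. The vectors $\bar\bff_j$ have $O(m)$ chunks of length
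$b$ in total, so one product in dimensions $O(m)$ and degree less than $b$ again
suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prover}]
The matrix $\bZ$ costs $O(m^\omega)$. Lemmas~\ref{lem:select} and~\ref{lem:C}
reduce the instance to $\rho\le r$ columns in $O(m^{\omega-1}D)$ operations. If
$\rho=0$, the witness is empty. Otherwise Proposition~\ref{prop:elim} computes
it in $O(m\rho^{\omega-1}\M(D/\rho))$ operations. This is in $O(m^\omega\M(b))$,
by \eqref{eq:M} with $\lambda=m/\rho$ and because $\omega>2$. With
Lemma~\ref{lem:quo}, this proves (a).

For (b), suppose first that $D<m^{\omega-1}$, and use
Algorithm~\ref{alg:check} with $\#S>2D$. By the second bound in
Proposition~\ref{prop:elim}, the witness costs
$O(m^{\omega-1}D+m\M(D)\log^2(2D))$. The second term is
$mD\log^{O(1)}(2m)$, so the first one dominates. If instead
$D\ge m^{\omega-1}$, then $m^\omega\le mD$, and we use
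Theorem~\ref{thm:short}(a), which is proved independently below.
\end{proof}

\section{Short certificates}\label{sec:short}

We now return to the criterion of Lemma~\ref{lem:GN}. Its rank condition can be
checked on the columns in $J$ alone. For its determinant condition, the next
lemma gives a test that only uses matrix-vector products. Solving a system with
a random right-hand side is a classical way to probe a matrix; what matters
here is that the solution has small degree.

\begin{lemma}\label{lem:rev}
Let $\bP\in\K[X]^{m\times m}$ be nonsingular, let
$(\gamma_1,\ldots,\gamma_m)=\cdeg(\bP)$, and consider the polynomial matrix
$\bR(Y)=\bP(1/Y)\operatorname{diag}(Y^{\gamma_1},\ldots,Y^{\gamma_m})$.
\begin{enumerate}[(1)]
\item If $\bP$ is column reduced and $X^{\dmax}\bP^{-1}$ is a polynomial matrix,
then $\bR(0)$ is invertible, and $\bP$, $\bR$ and $\bR^{-1}$ are polynomial
matrices of degree at most $\dmax$.
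\item If $\det(\bP)$ is not a monomial and $\bu$ is uniform in $S^{1\times m}$,
then $\bR\mat{z}=\bu^{\mathsf T}$ has a solution $\mat{z}\in\K[Y]^{m\times1}$
with probability at most $1/\#S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The matrix $\bR(0)$ is the leading matrix of the columns of $\bP$, so it is
invertible and $\bR^{-1}$ is a power series in $Y$. With $X=1/Y$, row $i$ of
$\bR^{-1}$ is $X^{\gamma_i}$ times row $i$ of $\bP^{-1}$. It is thus a nonzero
Laurent polynomial in $Y$ whose exponents are at most $\dmax-\gamma_i$. These
exponents are also nonnegative, so $\gamma_i\le\dmax$, and all claims follow.

(2) The determinant of $\bP$ has a root $\beta\ne0$ in an algebraic closure of
$\K$. So $\mat{w}\bR(1/\beta)=\mat{0}$ for some nonzero vector $\mat{w}$ over
this closure. A polynomial solution forces $\mat{w}\bu^{\mathsf T}=0$, which has
probability at most $1/\#S$.
\end{proof}

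\begin{proof}[Proof of Theorem~\ref{thm:short}]
Fix $S\subseteq\K$ with $\#S>2D$, and draw $\bu$ and $\alpha$ as in
Algorithm~\ref{alg:check}. Both verifiers reject a matrix $\bP$ with a zero row.

(a) The certificate is a set $J$ as in Lemma~\ref{lem:select}, with a matrix
$\tilde\bC$ that is claimed to equal $\bC_{*,J}$. The verifier checks:
\begin{enumerate}[1.]
\item that $\bL$ is invertible and $[\bP(0)\;\;\tilde\bC]$ has rank $m$;
\item that $\bP\bF=\mat{0}\bmod\Xd$, by Steps~1 and~2 of
Algorithm~\ref{alg:cong};
\item that, for each $j\in J$, the entry $j$ of $\bu\tilde\bC$ is the
coefficient of $X^{d_j}$ in $(\bu\bP)\bF_{*,j}$;
\item that $\delta\le D$ and $\det(\bP(\alpha))=\det(\bL)\alpha^\delta$.
\end{enumerate}
The matrix in the first check has at most $2m$ columns, so the total cost is
$O(\Size(\bP)+mD+m^\omega)$. Completeness follows from Lemmas~\ref{lem:GN}
and~\ref{lem:select}, and from $\delta=\Delta\le D$.

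Suppose that $\bP$ is not an $\bs$-minimal basis and that the deterministic
checks are passed. By Lemma~\ref{lem:GN}, one of the three identities
$\bP\bF=\mat{0}\bmod\Xd$, $\tilde\bC=\bC_{*,J}$ and
$\det(\bP)=\det(\bL)X^\delta$ is false. The corresponding test is passed with
probability at most $\dmax/\#S$, $1/\#S$ and $D/\#S$, respectively. Each of
these is less than $1/2$.

(b) Suppose that $\bP$ is column reduced. In the row reduced case, which the
prover indicates, we define $\bR$ from $\bP^{\mathsf T}$ instead and change
nothing else. We add three $m\times m$ matrices to the certificate of (a): the
inverse of $\bL$, the inverse of a specified $m\times m$ submatrix of
$[\bP(0)\;\;\tilde\bC]$, and the inverse of $\bR(0)$. Check~1 is replaced by
Freivalds' test on the first two inverses, which costs $O(m^2)$. Checks~2 and~3
are unchanged.

In place of Check~4, the verifier rejects if $\deg(\bP)>\dmax$. Otherwise it
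computes $\mat{z}=\bR^{-1}\bu^{\mathsf T}\rem Y^{\dmax+1}$ from the claimed
inverse of $\bR(0)$, and checks that $\bR\mat{z}=\bu^{\mathsf T}$ holds exactly.
To solve at precision $N$, it solves at precision $\lceil N/2\rceil$, updates
the right-hand side by one matrix-vector product in $O(m^2\M(N))$ operations,
and solves for the remaining $\lfloor N/2\rfloor$ coefficients. Precision $1$
costs $O(m^2)$, so the total is $O(m^2\M(\dmax)\log(2\dmax))$.

If $\bP$ is a basis, then $X^{\dmax}\bP^{-1}$ is polynomial, because the rows of
$X^{\dmax}\Id$ are approximants. So Lemma~\ref{lem:rev}(1) gives completeness.
For soundness, a wrong matrix in place of one of the first two inverses is
accepted with probability at most $1/\#S$. If both are correct, then $\bP$ is
nonsingular. If its determinant is not a monomial, Lemma~\ref{lem:rev}(2) bounds
the probability of acceptance by $1/\#S$, however $\mat{z}$ was obtained. The
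remaining cases are as in (a).

Under \eqref{eq:H}, Lemma~\ref{lem:C} and at most three inversions produce these
certificates in $O(m^{\omega-1}D)$ operations.
\end{proof}

\section{Perspectives}\label{sec:persp}

Theorem~\ref{thm:main} settles the cost of verification up to a constant
factor, but we do not know the smallest certificate that allows this cost. Over
large fields, $O(m^2)$ field elements suffice when $D\ge m^{\omega-1}$, by
Theorem~\ref{thm:short}(a). They also suffice when $\bF(0)$ has rank $n$, which
is the generic situation for $n\le m$. Indeed, the map
$\bp\mapsto\bp\bF\rem\Xd$ is then onto, so $\Delta=D$, and the inverse of an
$n\times n$ submatrix of $\bF(0)$ can replace the witness. We leave open whether
$O(m^2)$ elements suffice for all instances, even if one only asks for
quasi-linear verification.

A second question concerns other moduli. Lemma~\ref{lem:weight} extends to
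arbitrary polynomials in place of the $X^{d_j}$, and so to interpolant and
relation bases. However, both the size of the witness and the recurrence
\eqref{eq:g} rely on each modulus dividing the next one. Linear-time
certification for general moduli would need a further idea.

\end{document}
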